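# Random fields with exact Gumbel bivariate copulas, and a smoothness obstruction for the Clayton copula

Claude

*Autonomous unpublished manuscript*

## Abstract

Archimedean copulas are the usual first choice for a pair of variables with reflection asymmetric dependence. For spatial data one would like their parameter to vary with distance, but it is then unclear whether any random field has the resulting bivariate distributions. We show that such fields exist for the Gumbel family. For every semivariogram $\gamma$, on any index set, we construct a random field whose bivariate copulas are all exactly Gumbel, with parameter given by $\theta(\theta-1)=1/\gamma$. On $\mathbb R^d$, when $\gamma$ depends only on the lag, the field is stationary. It inherits mean-square continuity and first-order differentiability from the Gaussian field with semivariogram $\gamma$, and it is mixing when $\gamma$ tends to infinity.

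We also solve the compatibility problem for three variables: three Gumbel copulas are compatible if and only if their Kendall correlations satisfy $\tau_{ik}\ge\tau_{ij}\tau_{jk}$. The proof uses a Gumbel field on hyperbolic 3-space. Finally, we prove that a stationary process with Clayton, Frank or Joe bivariate copulas cannot be mean-square differentiable unless it is constant. Whether these three families admit nonconstant stationary fields that are merely mean-square continuous is left open.

## 1. Introduction

Geo-referenced data from hydrology, climatology and ecology are often skewed or bounded, and their high values need not be associated in the same way as their low values. The copula approach handles the first feature by writing $S(s)=F^{-1}\{U(s)\}$, where $U$ is a random field with uniform marginals. The second feature has to come from $U$. The Gaussian copula cannot supply it, which has motivated alternatives such as the chi-squared copula (Bárdossy, 2006; Quessy et al., 2016).

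For two variables, the standard asymmetric models are Archimedean. Bevilacqua et al. (2024) carried the frailty representation of these copulas to space by putting Gamma random fields in place of its random variables. Their field has no forced nugget effect and is designed for inference from one realization. Its bivariate copulas, however, are not Clayton copulas: they involve Appell functions and are tail independent.

This leaves a natural question. Is there a mean-square continuous, mixing random field in which every pair $(U(s),U(t))$ has a classical Archimedean copula, with a parameter depending on the distance? Pairs are the most one can ask for, since Archimedean trivariate margins would force all pairs to share one copula.

The difficulty is Kolmogorov consistency, which is a central theme of the review by Bücher and Klein (2026). Emery and Lantuéjoul (2026) study the related realizability problem for spatial moments. The existing constructions do not answer the question. Spatial vines (Gräler, 2014; Erhardt et al., 2015) and nearest-neighbor mixtures (Zheng et al., 2023) use distance-dependent copulas as building blocks, but these are not the copulas of all pairs of the resulting model. Nested Archimedean copulas (Joe, 2014) have the right pairs, but they make $1/\theta$ an ultrametric, and a continuous ultrametric on a connected domain vanishes. The max-stable model of Reich and Shaby (2012) has asymmetric logistic pairs and a nugget effect. We know of no earlier field with the required properties.

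In this paper we answer the question affirmatively and identify the limits of such models. There are three main results.

1. For every semivariogram $\gamma$ there is a field with Gumbel pairs and $\theta(\theta-1)=1/\gamma$. No other kernel has this property together with all its positive multiples. Stationary, isotropic, mixing and once mean-square differentiable examples exist in every dimension.
2. In any field with Gumbel pairs, $-\ln\tau$ satisfies the triangle inequality, where $\tau$ is Kendall's correlation. For three sites this condition is also sufficient.
3. A nonconstant stationary process with Clayton, Frank or Joe pairs is never mean-square differentiable.

Thus Gumbel is the only one of these four families that admits a nonconstant, stationary, mean-square differentiable field. In particular, no modification of the model of Bevilacqua et al. (2024) can have exact Clayton pairs while remaining stationary and mean-square differentiable.

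The construction uses known ingredients. The framework is the spectral representation of de Haan (1984) and the Brown–Resnick fields of Kabluchko et al. (2009). Randomizing their semivariogram is an idea of Engelke et al. (2015). The product formula in Lemma 1 is a form of the normal variance-mean mixture representation of $z$-distributions due to Barndorff-Nielsen et al. (1982). The new step is to realize these mixtures for all pairs of sites at once, although the shape of the mixing law changes from pair to pair.

Section 2 introduces an auxiliary field with exponential marginals. Section 3 constructs the Gumbel fields and studies their properties and their admissible dependence. Section 4 treats the Clayton, Frank and Joe families. Section 5 describes the resulting regression model for bounded data, and Section 6 concludes. The proofs are collected in the Appendix.

## 2. A random field with exponential marginals

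Let $A$ be any set. A kernel $\gamma$ on $A$ is a *semivariogram* if $\gamma(s,t)=\frac12\mathbb E\{Z(s)-Z(t)\}^2$ for some centered Gaussian field $Z$, called the underlying Gaussian field. Equivalently, $\gamma$ is symmetric, zero on the diagonal and conditionally negative definite (Berg et al., 1984, Chapter 3). Semivariograms form a convex cone that is closed under pointwise limits.

A *spectral family* consists of a $\sigma$-finite measure space $(\Omega,\mu)$ and positive functions $W_s$, $s\in A$, with $\int W_s\,d\mu=1$. Given a Poisson process $\{(\zeta_i,\omega_i)\}$ on $(0,\infty)\times\Omega$ with intensity $d\zeta\,d\mu$, set

$$
E(s)=\min_i\frac{\zeta_i}{W_s(\omega_i)},\qquad U(s)=e^{-E(s)}. \tag{1}
$$

The void probabilities of the Poisson process give

$$
\Pr\{E(s_j)>x_j,\ 1\le j\le n\}=e^{-\ell(x_1,\dots,x_n)},\qquad \ell(x_1,\dots,x_n)=\int\max_j x_jW_{s_j}\,d\mu. \tag{2}
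$$

Hence $E$ has standard exponential marginals and $U$ has uniform marginals.

For $a_j\ge0$ with $\sum_j a_j=1$, define the *Hellinger transform*

$$
\mathcal H(a_1,\dots,a_n)=\int\prod_{j=1}^n W_{s_j}^{a_j}\,d\mu .
$$

As a function of $(a_2,\dots,a_n)$, it is the moment generating function of the variables $\ln(W_{s_j}/W_{s_1})$ under the probability $W_{s_1}d\mu$, on a set with nonempty interior. It therefore determines their law, and with it the function $\ell$.

We also need hyperbolic 3-space $\mathbb H^3$, of curvature $-1$. We realize it as the set of positive definite Hermitian $2\times2$ matrices with determinant one. Its distance $\delta$ is given by $2\cosh\delta(P,Q)=\operatorname{tr}(P^{-1}Q)$.

**Theorem 1.** *Let $g_2,g_3,\dots$ be semivariograms on $A$ whose sum is finite at every pair of sites. Suppose that either*

*(a) $g_1$ is a semivariogram, or*

*(b) $g_1(s,t)=2\cosh\delta(P_s,P_t)-2$ for some map $s\mapsto P_s$ from $A$ to $\mathbb H^3$.*

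*Then there is a spectral family such that, for all sites $s_1,\dots,s_n$,*

$$
\mathcal H(a_1,\dots,a_n)=\prod_{k=1}^\infty\Big\{1+\sum_{i<j}a_ia_j\,g_k(s_i,s_j)\Big\}^{-1}. \tag{3}
$$

The finite-dimensional distributions of the field (1) then depend on the sites only through the numbers $g_k(s_i,s_j)$.

## 3. Gumbel random fields

The Gumbel copula with parameter $\theta\in[1,\infty]$ is

$$
C_\theta(u,v)=\exp\big[-\{(-\ln u)^\theta+(-\ln v)^\theta\}^{1/\theta}\big].
$$

It is the independence copula for $\theta=1$ and $\min(u,v)$ for $\theta=\infty$. Its Kendall correlation is $\tau=1-1/\theta$. We call $U$ a *Gumbel random field* with parameter $\theta(\cdot,\cdot)$ if every pair $(U(s),U(t))$ has cdf $C_{\theta(s,t)}$.

For $x>0$ let

$$
\vartheta(x)=\tfrac12\big(1+\sqrt{1+4/x}\big),
$$

the root larger than one of $\vartheta(\vartheta-1)=1/x$, and let $\vartheta(0)=\infty$.

**Theorem 2.** *Let $\gamma:A\times A\to[0,\infty)$ be symmetric and zero on the diagonal. The following are equivalent.*

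*(i) $\gamma$ is a semivariogram.*

*(ii) For every $c>0$ there is a Gumbel random field with parameter $\vartheta\{c\gamma(s,t)\}$.*

*Under (i), a Gumbel random field with parameter $\theta=\vartheta(\gamma)$ is given by (1) and Theorem 1 with*

$$
g_k=\frac1{k\theta(k\theta-1)},\qquad k\ge1. \tag{4}
$$

We denote this field by $U_\gamma$. Since $A$ is arbitrary, the theorem covers space-time, spheres and networks. On $n$ sites it gives a family of copulas that is closed under margins and has $n(n-1)/2$ parameters, one for each Gumbel pair.

A frailty variable (Marshall and Olkin, 1988) extends the result to the outer power family of any completely monotone generator.

**Corollary 1.** *Let $\gamma$ be a semivariogram, $\theta=\vartheta(\gamma)$ and $E=-\ln U_\gamma$. Let $M>0$ be an independent random variable with Laplace transform $\psi$. Then $\psi\{E(s)/M\}$ has uniform marginals, and its copula at $(s,t)$ is Archimedean with generator $x\mapsto\psi(x^{1/\theta(s,t)})$.*

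A Gamma frailty gives the BB1 family, which has dependence in both tails. A nondegenerate $M$ is shared by all sites, so these extensions are suited to replicated data.

### 3.1. Dependence measures and geometric properties

The dependence measures of $U_\gamma$ are those of the Gumbel copula:

$$
\tau=1-\frac1{\vartheta(\gamma)},\qquad \lambda_U=2-2^{1/\vartheta(\gamma)},\qquad \lambda_L=0\quad(\gamma>0).
$$

The reflected field $1-U_\gamma$ exchanges the two tails, so both directions of asymmetry are available.

**Theorem 3.** *Let $A=\mathbb R^d$, and let the semivariogram $\gamma$ depend only on $h=s-t$, with underlying Gaussian field $Z$. Then:*

*(i) $U_\gamma$ is strictly stationary, and it is isotropic if $\gamma$ is;*

*(ii) $U_\gamma$ is mean-square continuous if and only if $Z$ is;*

*(iii) $U_\gamma$ is once mean-square differentiable in a given direction if and only if $Z$ is;*

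*(iv) if $\gamma(h)=O(\|h\|^\beta)$ at the origin for some $\beta\in(0,2]$, then $U_\gamma$ has a version that is locally Hölder continuous of every order below $\beta/2$;*

*(v) $U_\gamma$ is mixing if and only if $\gamma(h)\to\infty$ as $\|h\|\to\infty$.*

For example, $\gamma(h)=(\|h\|/b)^\beta$ with $b>0$ and $0<\beta\le2$ gives

$$
\theta(h)=\tfrac12\Big\{1+\sqrt{1+4\,(b/\|h\|)^\beta}\Big\}. \tag{5}
$$

This field is stationary, isotropic, continuous and mixing in every dimension. It is mean-square differentiable when $\beta=2$.

### 3.2. Admissible Kendall correlations

Since $1/\{\theta(\theta-1)\}=(1-\tau)^2/\tau$, Theorem 2 shows that a kernel $\tau$ is attainable whenever $(1-\tau)^2/\tau$ is a semivariogram. The next result gives necessary conditions and a second sufficient one.

**Theorem 4.**

*(i) In every Gumbel random field, $(1-\tau)^2$ is a semivariogram, and for all sites $r,s,t$,*

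$$
\tau(r,t)\ge\tau(r,s)\,\tau(s,t). \tag{6}
$$

*(ii) There is a Gumbel random field on $\mathbb H^3$, with law invariant under isometries, for which $\tau=e^{-\delta}$.*

*(iii) Three Gumbel copulas with Kendall correlations $\tau_{12},\tau_{13},\tau_{23}\in[0,1]$ are the bivariate margins of a trivariate distribution if and only if each of the three numbers is at least the product of the other two.*

Part (i) shows that Theorem 2 loses nothing at short range. In any Gumbel field $(1-\tau)^2$ is a semivariogram, while for any semivariogram $\gamma$ the field $U_\gamma$ has $(1-\tau)^2\sim\gamma$ as $\gamma\to0$.

Inequality (6) restricts the long range. In a stationary, mean-square continuous Gumbel field, $\tau\ge1/2$ on a ball of some radius $r>0$, and so $\tau(h)\ge2^{-\lceil\|h\|/r\rceil}$ for all $h$. A compactly supported or squared exponential Kendall correlation is therefore impossible for such a field.

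On the line, exponential decay is attained. Restricting (ii) to the geodesic $P_s=\operatorname{diag}(e^{s/b},e^{-s/b})$ gives a stationary Gumbel process with $\tau(h)=e^{-|h|/b}$.

## 4. Clayton, Frank and Joe random fields

Write $\bar u=1-u$. The Clayton, Frank and Joe copulas are, respectively,

$$
(u^{-\theta}+v^{-\theta}-1)^{-1/\theta},\qquad
-\frac1\theta\ln\Big\{1-\frac{(1-e^{-\theta u})(1-e^{-\theta v})}{1-e^{-\theta}}\Big\},\qquad
1-(\bar u^\theta+\bar v^\theta-\bar u^\theta\bar v^\theta)^{1/\theta}.
$$

Here $\theta>0$ in the first two cases and $\theta\ge1$ in the third. We include the limiting cases of independence and $\theta=\infty$.

A fixed function of independent Gaussian fields with a common correlation $\rho$ cannot produce a tail dependent Clayton pair when $|\rho|<1$. Indeed, the hypercontractive inequality of Nelson (1973) gives

$$
\Pr\{U(s)\in B,\,U(t)\in B\}\le\Pr\{U(s)\in B\}^{2/(1+|\rho|)},
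$$

so both tail dependence coefficients vanish. This also confirms the tail independence conjectured by Bevilacqua et al. (2024).

The next theorem concerns every possible construction.

**Theorem 5.** *There is a constant $\kappa_0\in(0,1)$ with the following property. Let $\{U(s),s\in\mathbb R\}$ have uniform marginals, and let all its bivariate copulas belong to one of the Clayton, Frank or Joe families, with parameter $\theta(|s-t|)$.*

*(i) If $1/\theta$ is regularly varying at $0$ with index $\kappa$, then $\kappa\le\kappa_0$.*

*(ii) If $U$ is mean-square differentiable, then $U(s)=U(t)$ almost surely for all $s,t$.*

The theorem applies to stationary fields on $\mathbb R^d$ by restriction to lines. By contrast, the Gumbel model (5) has index $\kappa=\beta/2$, which covers all of $(0,1]$.

For the Clayton copula the obstruction comes from the upper corner, where there is no tail dependence. Its lower tail can be reproduced exactly, by means of the Galambos copula

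$$
uv\exp\big[\{(-\ln u)^{-\theta}+(-\ln v)^{-\theta}\}^{-1/\theta}\big].
$$

**Corollary 2.** *For every semivariogram $\gamma$ there is a field $U$ with uniform marginals whose bivariate copulas are Galambos with parameter $\theta=\gamma^{-1/2}$. The field $V=1-U$ has the same lower tail function as the Clayton copula with that parameter:*

$$
\lim_{\epsilon\downarrow0}\epsilon^{-1}\Pr\{V(s)\le\epsilon x,\,V(t)\le\epsilon y\}=(x^{-\theta}+y^{-\theta})^{-1/\theta}.
$$

## 5. Application to beta spatial regression

Let $F_s$ be a beta cdf with density $f_s$, whose mean is linked to covariates at $s$, and put $S(s)=F_s^{-1}\{U_\gamma(s)\}$. When $\gamma(s,t)>0$, the pair $(S(s),S(t))$ has density $c_\theta\{F_s(z),F_t(z')\}f_s(z)f_t(z')$. Here $\theta=\vartheta\{\gamma(s,t)\}$ and

$$
c_\theta(u,v)=e^{x+y-w}(xy)^{\theta-1}w^{1-2\theta}(w+\theta-1),
$$

with $x=-\ln u$, $y=-\ln v$ and $w=(x^\theta+y^\theta)^{1/\theta}$. Using $1-U_\gamma$ moves the stronger dependence to the low values.

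A weighted pairwise likelihood for this model needs only an elementary copula density. By Theorem 2, it is the pairwise likelihood of an existing random field for every value of $(b,\beta)$ in (5). No parameter has to be an integer. We do not study the sampling properties of the estimator here.

## 6. Concluding remarks

A classical Archimedean copula can be indexed by an arbitrary semivariogram and still describe every pair of a random field. For the Gumbel family this is compatible with stationarity, isotropy, mixing and first-order mean-square differentiability. For the Clayton, Frank and Joe families, stationarity and differentiability together force the field to be constant.

Two questions remain unsettled. First, we neither construct nor exclude nonconstant, stationary, mean-square continuous fields with Clayton, Frank or Joe pairs, and our proof gives no numerical value for $\kappa_0$. Second, a continuous semivariogram on $\mathbb R^d$ that depends only on the lag grows at most quadratically. The Kendall correlation of $U_\gamma$ then decays no faster than $\|h\|^{-2}$. Theorem 4 leaves room for exponential decay, but among Euclidean spaces we attain it only on the line.

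## Appendix

### Proof of Theorem 1

Let $k$ range over $k\ge1$ in case (a) and over $k\ge2$ in case (b). Fix $o\in A$. Take standard exponential variables $T_k$ and centered Gaussian fields $Z_k$ with semivariogram $g_k$ and $Z_k(o)=0$, all independent. Put

$$
G=\sum_kT_kg_k,\qquad Y(s)=\sum_k\sqrt{T_k}\,Z_k(s),\qquad W_s=\exp\{Y(s)-G(o,s)\}.
$$

For fixed sites both series converge almost surely. The first has finite mean, and the second has independent centered terms with summable variances. On the null set where $W_s$ is undefined, set $W_s=1$.

Given $(T_k)$, the field $Y$ is centered Gaussian with covariance $G(o,s)+G(o,t)-G(s,t)$. Since $\sum_ja_j=1$, half the conditional variance of $\sum_ja_jY(s_j)$ equals

$$
\sum_ja_jG(o,s_j)-\sum_{i<j}a_ia_jG(s_i,s_j).
$$

Therefore

$$
\mathbb E\prod_jW_{s_j}^{a_j}
=\mathbb E\exp\Big\{-\sum_{i<j}a_ia_jG(s_i,s_j)\Big\}
=\prod_k\Big\{1+\sum_{i<j}a_ia_jg_k(s_i,s_j)\Big\}^{-1}.
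$$

Taking $n=1$ gives $\mathbb EW_s=1$. This proves case (a).

In case (b) the factor $k=1$ is still missing. On $\mathbb C^2$, with $\pi^{-2}$ times Lebesgue measure, let $W'_s(z)=\exp(-z^*P_sz)$. The Hellinger transform of this family is $1/\det(\sum_ja_jP_{s_j})$.

On $2\times2$ matrices the determinant is a quadratic form. Its polarization at two matrices $P,Q$ of determinant one is $\frac12\operatorname{tr}(P^{-1}Q)$. Hence

$$
\det\Big(\sum_ja_jP_{s_j}\Big)=\sum_{i,j}a_ia_j\cosh\delta(P_{s_i},P_{s_j})=1+\sum_{i<j}a_ia_jg_1(s_i,s_j).
$$

The family $W_sW'_s$ on the product space satisfies (3). ∎

### Two lemmas

**Lemma 1.** *Let $\varepsilon=-1$ and $\theta>1$, or let $\varepsilon=1$ and $\theta>0$. Suppose that a pair of spectral functions has Hellinger transform*

$$
\mathcal H(a_1,a_2)=\prod_{k\ge1}\Big\{1+\frac{a_1a_2}{k\theta(k\theta+\varepsilon)}\Big\}^{-1}.
$$

*Then the corresponding pair in (1) has the Gumbel copula if $\varepsilon=-1$, and the Galambos copula if $\varepsilon=1$, with parameter $\theta$.*

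*Proof.* Since $\mathcal H$ determines $\ell$, it suffices to exhibit one pair with this transform and this copula. For $\theta=\infty$ take two equal functions. Otherwise take the standard representation (see Dombry et al., 2016)

$$
W_j=T_j^{\varepsilon/\theta}/\Gamma(1+\varepsilon/\theta),\qquad j=1,2,
$$

with $T_1,T_2$ independent standard exponential variables. A minimum of independent exponential variables is exponential, and the rates add. This gives

$$
\mathbb E\max(xW_1,yW_2)=(x^\theta+y^\theta)^{1/\theta}\quad(\varepsilon=-1),
$$

$$
\mathbb E\min(xW_1,yW_2)=(x^{-\theta}+y^{-\theta})^{-1/\theta}\quad(\varepsilon=1).
$$

By (2), these identities yield the two copulas. With $p=\varepsilon a_1/\theta$ and $q=\varepsilon a_2/\theta$, Euler's product for the Gamma function gives

$$
\mathbb EW_1^{a_1}W_2^{a_2}=\frac{\Gamma(1+p)\Gamma(1+q)}{\Gamma(1+p+q)}
=\prod_{k\ge1}\frac{k(k+p+q)}{(k+p)(k+q)}
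=\prod_{k\ge1}\Big\{1+\frac{pq}{k(k+p+q)}\Big\}^{-1},
$$

which is the stated transform. ∎

**Lemma 2.** *Let $\gamma$ be a semivariogram and $c\ge1$. If $\theta=\vartheta(\gamma)$, then $1/\{c\theta(c\theta-1)\}$ is a semivariogram. If $\theta=\gamma^{-1/2}$, then $1/\{c\theta(c\theta+1)\}$ is a semivariogram.*

*Proof.* A Stieltjes function is a finite function on $(0,\infty)$ of the form $a/x+b+\int_{(0,\infty)}(x+t)^{-1}\nu(dt)$, with $a,b\ge0$ and $\nu$ a positive measure. We use two facts.

- The reciprocal of a nonzero Stieltjes function is a Bernstein function (Schilling et al., 2012, Theorem 7.3).
- If $f$ is a Bernstein function with $f(0+)=0$, then $f(\gamma)$ is a semivariogram. Indeed $f(x)=b'x+\int(1-e^{-tx})\nu'(dt)$, and $e^{-t\gamma}$ is positive definite by Schoenberg's theorem.

The Stieltjes transform of the Marchenko–Pastur law gives

$$
\vartheta(x)=1+\frac1{2\pi}\int_0^4\sqrt{\frac{4-t}{t}}\,\frac{dt}{x+t},
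$$

so $\vartheta$ is a Stieltjes function. Since $\vartheta^2-\vartheta=1/x$,

$$
c\vartheta(x)\{c\vartheta(x)-1\}=\frac{c^2}{x}+c(c-1)\,\vartheta(x).
$$

For $c\ge1$ this is a Stieltjes function that tends to infinity at $0$, which proves the first claim. The second follows in the same way from the Stieltjes function $c^2/x+c/\sqrt x$. ∎

### Proof of Theorem 2

Assume (i) and let $\theta=\vartheta(\gamma)$. By Lemma 2 with $c=k$, each kernel (4) is a semivariogram. Their sum is finite, because $g_1=\gamma$ and $g_k\le1/\{k(k-1)\}$ for $k\ge2$. Theorem 1(a) and Lemma 1 now give a Gumbel field with parameter $\theta$. Applying this to the semivariogram $c\gamma$ proves (ii).

For the converse, let $U$ be any Gumbel field and put $X=-\ln(-\ln U)$. By the frailty representation, a Gumbel pair can be written as $-\ln U_j=(T_j/M)^{1/\theta}$, with $T_1,T_2$ independent standard exponential variables and $M$ positive stable. Hence $X(s)-X(t)$ has the law of $L/\theta(s,t)$, where $L$ is standard logistic. In particular,

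$$
\mathbb E\{X(s)-X(t)\}^2=\frac{\pi^2}{3\,\theta(s,t)^2}. \tag{7}
$$

So $1/\theta^2$ is a semivariogram. Under (ii), $1/\{c\,\vartheta(c\gamma)^2\}$ is therefore a semivariogram for every $c>0$. It converges pointwise to $\gamma$ as $c\downarrow0$, which proves (i). ∎

### Proof of Corollary 1

Put $x=\psi^{-1}(u)$ and $y=\psi^{-1}(v)$. By (2), the joint cdf at $(u,v)$ is

$$
\Pr\{E(s)\ge Mx,\,E(t)\ge My\}=\mathbb E\exp\{-M(x^\theta+y^\theta)^{1/\theta}\}=\psi\{(x^\theta+y^\theta)^{1/\theta}\}.
$$

This is the stated Archimedean copula. ∎

### Proof of Theorem 3

By (3) and (4), the finite-dimensional distributions depend only on the matrix $\{\gamma(s_i-s_j)\}$. This proves (i).

Write $U=U_\gamma$. The map $x\mapsto\exp(-e^{-x})$ is 1-Lipschitz, so the logistic law found above gives

$$
\mathbb E|U(s)-U(t)|^p\le\theta^{-p}\,\mathbb E|L|^p,\qquad p\ge1.
$$

In the other direction,

$$
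\mathbb E|U(s)-U(t)|=2\int_0^1\{u-C_\theta(u,u)\}\,du=\frac{2^{1/\theta}-1}{2^{1/\theta}+1}\ge\frac{\ln2}{3\theta}.
$$

Moreover $\theta^{-2}=\gamma\tau$ is at most $\min(\gamma,1)$ and at least a fixed positive multiple of $\min(\gamma,1)$. The semivariogram of $U$ therefore lies between two positive multiples of $\min(\gamma,1)$, which proves (ii).

A process with stationary increments is mean-square differentiable exactly when its semivariogram is $O(h^2)$ at the origin. This gives (iii). Kolmogorov's continuity criterion with large $p$ gives (iv).

For (v), we follow the usual argument for max-stable fields (Kabluchko and Schlather, 2010). Consider the events $\{E(s_i)>x_i\text{ for all }i\}$ and $\{E(t_j+h)>y_j\text{ for all }j\}$. By (2), the logarithm of the ratio between their joint probability and the product of their probabilities is

$$
\int\min\Big(\max_ix_iW_{s_i},\ \max_jy_jW_{t_j+h}\Big)d\mu
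\le\sum_{i,j}\Big\{x_i+y_j-\big(x_i^{\theta_{ij}}+y_j^{\theta_{ij}}\big)^{1/\theta_{ij}}\Big\},
$$

where $\theta_{ij}=\vartheta\{\gamma(t_j+h-s_i)\}$. If $\gamma(h)\to\infty$, then $\theta_{ij}\to1$ and this nonnegative quantity tends to zero. Events of this kind form a generating $\pi$-system, so the field is mixing. Conversely, mixing forces $\theta(h)\to1$, that is, $\gamma(h)\to\infty$. ∎

### Proof of Theorem 4

(i) The first claim follows from (7), since $1-\tau=1/\theta$. For the second, label the three sites $1,2,3$. For a Gumbel pair,

$$
\lim_{\epsilon\downarrow0}\epsilon^{-1}\Pr(U_1>e^{-\epsilon x},\,U_2\le e^{-\epsilon y})=R_\theta(x,y),\qquad R_\theta(x,y)=(x^\theta+y^\theta)^{1/\theta}-y.
$$

If $U_1>e^{-\epsilon x}$ and $U_3\le e^{-\epsilon z}$, then $U_2$ lies on one side or the other of $e^{-\epsilon y}$. Hence

$$
R_{\theta_{13}}(x,z)\le R_{\theta_{12}}(x,y)+R_{\theta_{23}}(y,z). \tag{8}
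$$

For $0<x\le y$ and $\theta<\infty$, concavity of $r\mapsto(1+r)^{1/\theta}$ on $[0,1]$ gives

$$
(2^{1/\theta}-1)\,(x/y^\tau)^\theta\le R_\theta(x,y)\le(x/y^\tau)^\theta,
$$

while $R_\infty(x,y)=0$.

We may assume $\theta_{13}<\infty$, since otherwise (6) is trivial. Take $z>1$, $y=z^{\tau_{23}}$ and $x=y^{\tau_{12}}$. The right side of (8) is at most $2$. The left side is at least

$$
(2^{1/\theta_{13}}-1)\,z^{\theta_{13}(\tau_{12}\tau_{23}-\tau_{13})}.
$$

Letting $z\to\infty$ proves (6).

(ii) Let $\tau=e^{-\delta}$ and $\theta=1/(1-\tau)$, and define $g_k$ by (4). Then $g_1=(1-\tau)^2/\tau=2\cosh\delta-2$, as required in Theorem 1(b).

Next, $g_2=(1-\tau)^2/\{2(1+\tau)\}$. Using $\sinh\delta=(1-\tau^2)/(2\tau)$,

$$
(1-2g_2)\sinh\delta=\frac{3-4\tau+\tau^2}{2}=\int_0^\delta(2e^{-r}-e^{-2r})\,dr .
$$

The Fourier transform of the exponential function gives

$$
2e^{-r}-e^{-2r}=\int_0^\infty\cos(\omega r)\,p(\omega)\,d\omega,\qquad p(\omega)=\frac{12}{\pi(1+\omega^2)(4+\omega^2)}>0 .
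$$

Therefore

$$
1-2g_2=\int_0^\infty\frac{\sin(\omega\delta)}{\omega\sinh\delta}\,p(\omega)\,d\omega .
$$

For real $\omega$, the kernel $\sin(\omega\delta)/(\omega\sinh\delta)$ is a spherical function of the unitary principal series of $\mathbb H^3$, and so is positive definite (Helgason,ract 1984, Chapter IV). Thus $1-2g_2$ is a correlation function, and $g_2$ is a semivariogram.

By (4) we have $2\theta=\vartheta(g_2)$. Lemma 2, applied with $\gamma=g_2$ and $c=k/2$, shows that $g_k$ is a semivariogram for every $k\ge2$. As before, these kernels have a finite sum. Theorem 1(b) and Lemma 1 give the field. Its law is invariant because every $g_k$ is a function of $\delta$.

(iii) Necessity is part (i). For sufficiency, suppose first that all three correlations are positive. The numbers $-\ln\tau_{ij}$ satisfy the triangle inequalities, so they are the side lengths of a possibly degenerate triangle in $\mathbb H^3$. Evaluate the field of part (ii) at its vertices.

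If instead $\tau_{13}=0$, say, then $\tau_{12}\tau_{23}=0$. One index therefore has zero correlation with both of the others, and we take that variable independent of the remaining pair. ∎

### Proof of Corollary 2

Let $\theta=\gamma^{-1/2}$ and $g_k=1/\{k\theta(k\theta+1)\}$. These kernels are semivariograms by Lemma 2, and $g_k\le\gamma/k^2$. Theorem 1(a) and Lemma 1 give the field. By (2), the limit in the statement equals $x+y-\ell(x,y)=(x^{-\theta}+y^{-\theta})^{-1/\theta}$. ∎

### Proof of Theorem 5

We magnify the process near a corner of the copula, where the three families have the same limit. For index $\kappa=1$ the limiting paths turn out to be straight until they hit the boundary, and this contradicts their bivariate laws.

For $\sigma>0$ and $x,y\ge0$, put

$$
D_\sigma(x,y)=\sigma\ln\big\{1+e^{(x-y)/\sigma}-e^{-y/\sigma}\big\}.
$$

Let $I$ be the set of dyadic rationals in $[0,1]$, and let $X_s$ denote the coordinates on $[0,\infty)^I$. Call $\kappa>0$ *attainable* if there is a measure $m$ on this space such that, for all $s\ne t$ and $x,y\ge0$,

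$$
m(X_s\le x)=x,\qquad m(X_s\le x,\,X_t>y)=D_{|t-s|^\kappa}(x,y). \tag{9}
$$

With $\sigma=|t-s|^\kappa$, the pair $(X_s,X_t)$ then has density

$$
\frac{e^{(x+y)/\sigma}}{\sigma\,(e^{x/\sigma}+e^{y/\sigma}-1)^2}\le\frac1\sigma\,e^{-|x-y|/\sigma}. \tag{10}
$$

**Step 1: compactness.** *If a sequence of measures $m_n$ satisfies (9) in the limit, then $\kappa$ is attainable.*

Remove from the compact space $[0,\infty]^I$ the point with all coordinates infinite. The remaining space is locally compact and second countable. Each of its compact subsets is covered by finitely many sets $\{X_s\le x\}$, on which the $m_n$ are bounded. A subsequence therefore converges vaguely to a measure $m$.

The set $\{X_s\le x\}$ is compact and $\{X_s<x\}$ is open, so the portmanteau theorem gives $m(X_s\le x)=x$. The sets in (9) are then relatively compact with null boundaries, and (9) holds for $m$. Finally $D_\sigma(x,y)\to0$ as $y\to\infty$, so all coordinates are finite $m$-almost everywhere.

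In particular, the set of attainable indices is closed in $(0,\infty)$.

**Step 2: the corner limit.** *If $1/\theta$ is regularly varying at $0$ with index $\kappa>0$, then $\kappa$ is attainable.*

Let $h_n\downarrow0$ and $\lambda_n=\theta(h_n)$. Then $\lambda_n\to\infty$ and

$$
\lambda_n/\theta(|t-s|h_n)\to\sigma=|t-s|^\kappa .
$$

Put $X_s=\lambda_n\{1-U(sh_n)\}$ in the Clayton case, and $X_s=\lambda_nU(sh_n)$ in the other two cases. Let $m_n$ be $\lambda_n$ times the law of $X$, so that $m_n(X_s\le x)=x$ for large $n$. Write $C$ for the copula of $(U(sh_n),U(th_n))$.

In the Clayton case, set $u=1-x/\lambda_n$ and $v=1-y/\lambda_n$. Then

$$
m_n(X_s\le x,\,X_t>y)=\lambda_n\{v-C(u,v)\}\to\sigma\ln(e^{x/\sigma}+e^{y/\sigma}-1)-y .
$$

In the Frank and Joe cases, set $u=x/\lambda_n$ and $v=y/\lambda_n$. Then

$$
m_n(X_s\le x,\,X_t>y)=\lambda_n\{u-C(u,v)\}\to x+\sigma\ln\big(e^{-x/\sigma}+e^{-y/\sigma}-e^{-(x+y)/\sigma}\big).
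$$

Both limits equal $D_\sigma(x,y)$, and Step 1 applies.

**Step 3: no $\kappa>1$ is attainable.** Splitting the event $\{X_0\le x<X_1\}$ according to the value of $X_{1/2}$ gives

$$
D_1(x,x)\le2D_{2^{-\kappa}}(x,x).
$$

Letting $x\to\infty$ yields $1\le2^{1-\kappa}$.

In Steps 4 to 6 we suppose that $m$ satisfies (9) with $\kappa=1$, and we derive a contradiction. We write $h=2^{-n}$. The first Borel–Cantelli lemma, which we use twice, holds for every measure.

**Step 4: the paths are continuous.** By (10),

$$
m(X_s\le2n,\ |X_{s+h}-X_s|>nh)\le4ne^{-n}.
$$

This bound is summable over the $2^n$ grid intervals of length $h$ and over $n$. For almost every path, therefore, none of these events occurs once $n$ is large.

Take also $n\ge X_0$. Induction along the grid shows that all grid values are at most $2n$, and that adjacent values differ by at most $nh$. Since $\sum_nn2^{-n}<\infty$, the path extends to a continuous function on $[0,1]$.

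**Step 5: the paths are affine where they are positive.** Fix an interior grid point $s$ and numbers $a,b$ with $a\pm b\ge2\sqrt h$. For $j=-1,0,1$ let $B_j=\{X_{s+jh}>a+jb\}$. Define

$$
N=\{B_0\setminus(B_{-1}\cup B_1)\}\cup\{(B_{-1}\cap B_1)\setminus B_0\},
$$

the event that the three values cross the line $j\mapsto a+jb$ twice. Checking the eight cases gives

$$
\mathbf 1_N=\mathbf 1_{B_0\setminus B_{-1}}+\mathbf 1_{B_1\setminus B_0}-\mathbf 1_{B_1\setminus B_{-1}} .
$$

Consequently,

$$
\begin{aligned}
m(N)&=D_h(a-b,a)+D_h(a,a+b)-D_{2h}(a-b,a+b)\\
&\le2h\ln\frac{1+e^{-b/h}}{1+e^{-b/h}-e^{-(a+b)/(2h)}}\\
&\le-2h\ln\big(1-e^{-1/\sqrt h}\big)\le4h\,e^{-1/\sqrt h}.
\end{aligned}
$$

Now let $s$ range over the grid, and let $a,b$ range over the multiples of $h^3$ with $2\sqrt h\le a\pm b\le3n$. There are $O(n^2h^{-7})$ choices, so the total measure is summable in $n$. For almost every path, none of these double crossings occurs once $n$ is large.

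Fix such a path, a closed dyadic interval $J$ on which it is positive, and a large $n$. On $J$ its values lie in $[3\sqrt h,2n]$. For three consecutive grid points in $J$, put

$$
\Delta=X_s-\tfrac12(X_{s-h}+X_{s+h}).
$$

Step 4 gives $|\Delta|\le nh$. The line with $a=X_s-\Delta/2$ and $b=(X_{s+h}-X_{s-h})/2$ leaves residuals $-\Delta/2$, $\Delta/2$, $-\Delta/2$. Rounding $a$ and $b$ to multiples of $h^3$ changes each residual by at most $h^3$ and keeps $a\pm b$ in $[2\sqrt h,3n]$. Since no double crossing occurs, $|\Delta|\le4h^3$.

All second differences on $J$ are thus at most $8h^3$ in absolute value. Summing twice, the path is within $8h$ of its chord at the grid points of $J$. Letting $n\to\infty$ shows that it is affine on $J$. It is therefore affine on each component of $\{s:X_s>0\}$.

**Step 6: the contradiction.** Almost everywhere $X_0>0$, so the path has an initial slope $V$. By (10), the pair $(X_0,(X_h-X_0)/h)$ has density

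$$
\frac{e^v}{(1+e^v-e^{-x/h})^2}\le e^{-|v|},\qquad x>0,\ v>-x/h .
$$

Apply dominated convergence on the sets $\{X_0\le x_0\}$, which have finite measure. It shows that $(X_0,V)$ has density $e^v/(1+e^v)^2$ on $(0,\infty)\times\mathbb R$. In particular, for $y>0$,

$$
m(X_0>y,\ X_0+V\le y)=\int_0^\infty\frac{dx}{1+e^x}=\ln2, \tag{11}
$$

$$
m(X_0>y,\ V\le-2X_0)=\int_y^\infty\frac{dx}{1+e^{2x}}\le\tfrac12e^{-2y}. \tag{12}
$$

Let $B$ be the event that the path vanishes somewhere in $[0,1]$. By Step 5, up to null sets, $B=\{X_0+V\le0\}$ and $X_1=X_0+V$ outside $B$. The event in (11) is therefore the disjoint union of $\{X_0>y,\,X_1\le y\}$ and

$$
B_y=B\cap\{X_0>y,\,X_1>y\}.
$$

The first of these has measure $D_1(y,y)=\ln(2-e^{-y})$. Hence

$$
m(B_y)=-\ln\big(1-\tfrac12e^{-y}\big)\ge\tfrac12e^{-y}.
$$

On the other hand, a path in $B_y$ has a zero in $[0,1/2]$ or in $[1/2,1]$. A zero in $[0,1/2]$ forces $V\le-2X_0$. The other case is symmetric, because (9) is invariant under $s\mapsto1-s$. So (12) gives $m(B_y)\le e^{-2y}$.

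The two bounds are incompatible for $y>\ln2$. Thus $\kappa=1$ is not attainable.

**Step 7: conclusion.** The attainable indices form a closed subset of $(0,\infty)$ that does not meet $[1,\infty)$. They are therefore bounded above by some $\kappa_0\in(0,1)$. Together with Step 2, this proves (i).

For (ii), let

$$
e(\theta)=2\int_0^1\{u-C(u,u)\}\,du
$$

be the mean absolute difference of a pair with parameter $\theta$. It is bounded away from zero when $\theta$ is bounded. As $\theta\to\infty$, the function $\theta\{u-C(u,u)\}$ converges boundedly on $(0,1)$. Its limit is $u\ln2$, $\ln2$ or $\bar u\ln2$ in the Clayton, Frank and Joe cases, respectively. Hence $\theta e(\theta)\to c$ for some $c>0$.

If $U$ is mean-square differentiable, then

$$
e\{\theta(h)\}/h\to K=\mathbb E|U'(0)|\qquad\text{as }h\downarrow0 .
$$

If $K>0$, then $\theta(h)\to\infty$ and $1/\theta(h)\sim Kh/c$, which contradicts (i). So $K=0$. For any $s,t$, the triangle inequality now gives

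$$
\mathbb E|U(s)-U(t)|\le n\,e\{\theta(|s-t|/n)\}\to0 ,
$$

and $U(s)=U(t)$ almost surely. ∎
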